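\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\textbf{A Classification of the Sign Conditions that Give Convex Weights for Wave Equations with Diagonal Coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Y.~Liu showed that a wave equation with coefficient matrix $\diag(a^1,\dots,a^n)$ has a strictly convex weight without critical points if, for some $j$, the derivatives $a^i_{x_j}$, $i\ne j$, have a common strict sign. We determine all systems of strict or non-strict sign conditions on the $a^i_{x_j}$ that guarantee such a weight, for $C^1$ coefficients, in every dimension and on every bounded $C^2$ domain. For smooth coefficients and domains, the same criterion characterizes the systems that guarantee boundary observability, provided that $n\le4$, or that the conditions are all strict, or all non-strict. Two criteria for non-diagonal matrices are also given.
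\end{abstract}

\section{Introduction and Main Results}

Fix a bounded domain $\Omega\subset\R^n$, $n\ge2$, of class $C^2$. Throughout, $A=(a^{ij})$ is a symmetric matrix with entries in $C^1(\Ob)$, positive definite at every point of $\Ob$. Exact boundary controllability of the associated wave equation is dual to the observability estimate
\begin{equation}\label{obs}
\|y_0\|_{H^1_0(\Omega)}^2+\|y_1\|_{L^2(\Omega)}^2\le C\int_0^T\!\!\int_{\partial\Omega}|\partial_\nu y|^2\,dS\,dt
\end{equation}
for the solutions of
\[
\begin{cases}
y_{tt}-\operatorname{div}(A\nabla y)=0&\text{in }(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
(y,y_t)|_{t=0}=(y_0,y_1)&\text{in }\Omega.
\end{cases}
\]
Proofs of such estimates by Carleman inequalities start from the following hypothesis \cite{FYZ,Liu}.

\begin{condition}\label{con}
For some $d\in C^2(\Ob)$ and $\mu_0>0$,
\begin{equation}\label{con1}
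\sum_{i,j,k,l}\Big[2a^{il}(a^{kj}d_{x_k})_{x_l}-a^{ij}_{x_l}a^{kl}d_{x_k}\Big]\xi_i\xi_j\ge\mu_0\sum_{i,j}a^{ij}\xi_i\xi_j\quad\text{on }\Ob\times\R^n,
\end{equation}
and $\nabla d$ has no zero in $\Ob$.
\end{condition}

\begin{remark}\label{rm1}
Let $\Gamma^k_{il}$ be the Christoffel symbols of the metric $A^{-1}$, and let
\[
H_f(x,v)=\sum_{i,l}\Big(f_{x_ix_l}-\sum_k\Gamma^k_{il}f_{x_k}\Big)v_iv_l
\]
be the Hessian of $f$ in this metric. The left side of \eqref{con1} equals $2H_d(x,A\xi)$. So \eqref{con1} says that $H_d$ is positive definite on $\Ob$.

A \emph{ray} is an orbit, with $\xi\neq0$, of the Hamiltonian $p=\frac12A(x)\xi\cdot\xi$. Its projection is a geodesic. We shall quote two facts, both for smooth $A$ and smooth $\partial\Omega$. Condition \ref{con} implies \eqref{obs} for large $T$ \cite{Yao}. If a periodic ray lies in $\Omega$, then \eqref{obs} fails for every $T$ \cite{BLR,Ra}.
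\end{remark}

For $A=\diag(a^1,\dots,a^n)$, Liu \cite[Theorem 1.1]{Liu} proved that Condition \ref{con} holds when, for one index $j$, the functions $a^i_{x_j}$, $i\ne j$, are all positive or all negative on $\Ob$. This hypothesis excludes even $A=\mathrm{Id}$, but its inequalities cannot simply be made non-strict.

\begin{example}\label{ex1}
Let $\Omega=\{|x|<2\}\subset\R^3$ and $A=\diag(1,e^{r^2},e^{r^2})$, where $r^2=x_2^2+x_3^2$. Then $a^2_{x_1}=a^3_{x_1}=0$. The circle $\{x_1=0,\ r=1\}$ is a closed geodesic, because $r^2e^{-r^2}$ is critical at $r=1$. Hence \eqref{con1} has no solution.
\end{example}

We therefore ask which sign conditions on the first derivatives imply Condition \ref{con}. A \emph{sign table} is an array $S=(S_{ij})_{1\le i,j\le n}$ in which each entry is one of the sets
\[
(0,\infty),\quad(-\infty,0),\quad[0,\infty),\quad(-\infty,0],\quad\{0\},\quad\R.
\]
We say that $A$ \emph{obeys} $S$ if $A=\diag(a^1,\dots,a^n)$ and $a^i_{x_j}(x)\in S_{ij}$ for all $i$, $j$ and $x$. An entry $\R$ thus imposes nothing. For $I\subset N:=\{1,\dots,n\}$, put
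\[
S_j(I)=\Big\{\sum_{i\in I}t_i:\ t_i\in S_{ij}\Big\},\qquad S_j(\emptyset)=\{0\}.
\]
This is again one of the six sets.

\begin{definition}
A nonempty set $J\subset N$ is \emph{blocking} for $S$ if
\begin{itemize}
\item[(B1)] $0\in S_j(J)$ for all $j\notin J$;
\item[(B2)] for each $k\in J$ there is $I_k\subset J\setminus\{k\}$ such that $S_k(I_k)=\R$ and $0\in S_j(I_k)$ for all $j\notin J$.
\end{itemize}
It is \emph{strongly blocking} if $S_k(J\setminus\{k\})=\R$ for all $k\in J$, and $0\in S_{ij}$ whenever $i\in J$ and $j\notin J$.
\end{definition}

Strongly blocking sets are blocking, and blocking sets have at least two elements. The main result answers the question for every table.

\begin{theorem}\label{main}
Let $S$ be a sign table.
\begin{itemize}
\item[(a)] If $S$ has no blocking set, then every $A\in C^1(\Ob)$ that obeys $S$ satisfies Condition \ref{con}, with some $d\in C^\infty(\Ob)$.
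\item[(b)] If $S$ has a blocking set, then there is $A\in C^\infty(\Ob)$ that obeys $S$ and for which no $d\in C^2(\Ob)$ satisfies \eqref{con1}.
\end{itemize}
\end{theorem}

The criterion depends neither on $\Omega$ nor on the entries $S_{jj}$, and it can be checked in time polynomial in $n$ (Remark \ref{alg}). Liu's theorem is contained in (a): under its hypothesis, a set containing $j$ violates (B2), and any other nonempty set violates (B1).

A strongly blocking set is an obstruction to observability itself.

\begin{theorem}\label{ray}
If $S$ has a strongly blocking set, then some $A\in C^\infty(\Ob)$ obeys $S$ and has a periodic ray in $\Omega$.
\end{theorem}

The method of Theorem \ref{main}(a) also applies to non-diagonal matrices. Part (b) below, with $\phi=\pm x_j$, says exactly what must be added to the non-strict form of Liu's hypothesis.

\begin{theorem}\label{general}
Let $A\in C^1(\Ob)$, not necessarily diagonal.
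\begin{itemize}
\item[(a)] Suppose that for each $k<n$ the matrix $(\Gamma^k_{il})_{i,l>k}$ is positive semidefinite throughout $\Ob$ or negative semidefinite throughout $\Ob$. Then Condition \ref{con} holds.
\item[(b)] Suppose that $\phi\in C^2(\Ob)$ has no critical point in $\Ob$, and that $H_\phi(x,v)\ge0$ whenever $\nabla\phi(x)\cdot v=0$. Then Condition \ref{con} holds if and only if for each $c\in\phi(\Ob)$ there is $f_c\in C^2(\Ob)$ with $H_{f_c}>0$ on
\[
\{(x,v):\ \phi(x)=c,\ v\ne0,\ \nabla\phi(x)\cdot v=0,\ H_\phi(x,v)=0\}.
\]
\end{itemize}
\end{theorem}

We record two consequences of the first two theorems. The first needs no strict inequality.

\begin{corollary}\label{cor1}
Let $A=\diag(a^1,\dots,a^n)\in C^1(\Ob)$. Suppose that, after a renumbering of the coordinates, for each $j<n$
\begin{equation}\label{tri}
a^i_{x_j}\ge0\text{ on }\Ob\text{ for all }i>j,\qquad\text{or}\qquad a^i_{x_j}\le0\text{ on }\Ob\text{ for all }i>j.
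\end{equation}
Then Condition \ref{con} holds. For $n=2$ it is thus enough that one of $a^1_{x_2}$, $a^2_{x_1}$ does not take both positive and negative values.
\end{corollary}

\begin{corollary}\label{cor2}
Let $\partial\Omega$ be smooth. Suppose that $n\le4$, or that all $S_{ij}$ with $i\ne j$ are closed, or that all of them are open. Then the following are equivalent:
\begin{itemize}
\item[(i)] every $A\in C^\infty(\Ob)$ that obeys $S$ satisfies \eqref{obs} for some $T$ and $C$;
\item[(ii)] $S$ has no blocking set.
\end{itemize}
In the closed case, (ii) means that $S$ imposes \eqref{tri} for some numbering. In the open case, it means that $S$ imposes Liu's hypothesis.
\end{corollary}

\section{Proofs of the Main Theorems}

We write $e_1,\dots,e_n$ for the standard basis. For diagonal $A$, put $u_{ij}=a^i_{x_j}/a^i$. Then $\Gamma^i_{ij}=\Gamma^i_{ji}=-u_{ij}/2$, while $\Gamma^j_{ii}=a^ju_{ij}/(2a^i)$ for $j\ne i$, and the other symbols vanish. Hence
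\begin{equation}\label{hess}
H_f(x,v)=\sum_{i,j}f_{x_ix_j}v_iv_j+\sum_{i,j}u_{ij}\Big(f_{x_i}v_iv_j-\frac{a^j}{2a^i}f_{x_j}v_i^2\Big).
\end{equation}

The weights will be built by repeated use of the next lemma, in which $A$ is arbitrary. Its last step is the usual exponential convexification \cite[Chapter 28]{Ho}.

\begin{lemma}\label{lift}
Let $Z\subset\Ob\times\mathbb S^{n-1}$ be compact. Suppose that $\phi,f\in C^2(\Ob)$ and $C\geq0$ satisfy
\[
H_\phi\ge-C|\nabla\phi\cdot v|\ \text{ on }Z,\qquad H_f>0\ \text{ on }Z':=\{(x,v)\in Z:\ \nabla\phi\cdot v=0,\ H_\phi=0\}.
\]
Then $H_d>0$ on $Z$ for
\[
d=\exp\big(\lambda(\phi+\eps e^{\mu f})\big),
\]
provided that $\mu$ is large, then $\eps>0$ is small, and then $\lambda$ is large. If $\phi$ has no critical point in $\Ob$, neither has $d$ for small $\eps$.
\end{lemma}

\begin{proof}
We use three times a standard compactness fact: if $P$ and $Q$ are continuous on a compact set, $Q\ge0$, and $P>0$ where $Q=0$, then $P+tQ>0$ for all large $t$.

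After increasing $C$, the function $Q=H_\phi+C|\nabla\phi\cdot v|$ is nonnegative on $Z$ and vanishes exactly on $Z'$. Put $g=e^{\mu f}$. For large $\mu$,
\[
P:=H_g-C|\nabla g\cdot v|=\mu g\big(H_f-C|\nabla f\cdot v|+\mu(\nabla f\cdot v)^2\big)>0\quad\text{on }Z'.
\]
Hence $Q+\eps P>0$ on $Z$ for all small $\eps>0$. Let $\psi=\phi+\eps g$. At a point of $Z$ where $\nabla\psi\cdot v=0$ we have $|\nabla\phi\cdot v|=\eps|\nabla g\cdot v|$, and so $H_\psi=Q+\eps P>0$. Therefore
\[
H_d=\lambda d\,\big(H_\psi+\lambda(\nabla\psi\cdot v)^2\big)>0\quad\text{on }Z
\]
for large $\lambda$. The last assertion follows from $\nabla d=\lambda d\,(\nabla\phi+\eps\nabla g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part (a)]
Let $A$ obey $S$. For $J\subset N$ set
\[
Z_J=\{(x,v)\in\Ob\times\mathbb S^{n-1}:\ v_i=0\text{ for }i\notin J\}.
\]
We show by induction on $|J|$ that some smooth function has positive Hessian on $Z_J$. This is trivial for $J=\emptyset$.

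For a linear function $\phi$, formula \eqref{hess} reads, on $Z_J$,
\begin{equation}\label{lin}
H_\phi=\sum_{i\in J}q_i(\phi)v_i^2+\sum_{i,j\in J}u_{ij}\phi_{x_i}v_iv_j,\qquad
q_i(\phi):=-\frac1{2(a^i)^2}\sum_{j=1}^na^ja^i_{x_j}\phi_{x_j}.
\end{equation}
If $S_j(I)\ne\R$, the sets $S_{ij}$, $i\in I$, lie in one closed half-line. If $0\notin S_j(I)$, one of them is moreover an open half-line. This gives the following.
\begin{itemize}
\item[($*$)] If $S_j(I)\ne\R$, there is $s=\pm1$ with $q_i(sx_j)\ge0$ on $\Ob$ for all $i\in I$. If $0\notin S_j(I)$, then in addition $\min_{\Ob}q_i(sx_j)>0$ for some $i\in I$.
\end{itemize}
Let $J\ne\emptyset$. Since $J$ is not blocking, there are two cases.

\emph{Case 1: (B1) fails for some $j\notin J$.} Take $\phi=sx_j$ from ($*$) with $I=J$, and take $k\in J$ with $q_k(\phi)>0$ on $\Ob$. The second sum in \eqref{lin} vanishes. So $H_\phi\ge0$ on $Z_J$, and $H_\phi=0$ forces $v_k=0$.

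\emph{Case 2: (B2) fails for some $k\in J$.} Start from $I^0=J\setminus\{k\}$. If $0\notin S_{j_r}(I^r)$ for some $j_r\notin J$, take $s_r$ from ($*$), and form $I^{r+1}$ by deleting from $I^r$ an index $i_r$ with $\min_{\Ob}q_{i_r}(s_rx_{j_r})>0$. The process stops at a set $I^{\bar r}$, possibly empty, with $0\in S_j(I^{\bar r})$ for all $j\notin J$. Since (B2) fails, $S_k(I^{\bar r})\ne\R$. By ($*$), one of the functions $\phi_{\bar r}=\pm x_k$ has $q_i(\phi_{\bar r})\ge0$ for all $i\in I^{\bar r}$.

Going backwards, put $\phi_r=\phi_{r+1}+t_rs_rx_{j_r}$ with $t_r>0$. If $q_i(\phi_{r+1})\ge0$ for $i\in I^{r+1}$, the same is true of $q_i(\phi_r)$. For large $t_r$ we also have $q_{i_r}(\phi_r)\ge0$. We arrive at
\[
\phi=\phi_0=\pm x_k+\sum_{j\notin J}c_jx_j,\qquad q_i(\phi)\ge0\ \text{ for all }i\in J\setminus\{k\}.
\]
On $Z_J$ we have $\nabla\phi\cdot v=\pm v_k$, and \eqref{lin} gives $H_\phi\ge-C|v_k|$.

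In both cases Lemma \ref{lift} applies with $Z=Z_J$. Indeed $Z'\subset Z_{J\setminus\{k\}}$, so the induction hypothesis supplies $f$. This completes the induction.

For $J=N$ only Case 2 can occur, and then $\phi=\pm x_k$. Thus the final function $d$ has no critical point, and $H_d>0$ on $\Ob\times\mathbb S^{n-1}$.
\end{proof}

Two observations are common to the next two proofs. First, each entry of a table is convex, is invariant under positive multiples, and satisfies
\begin{equation}\label{cone}
0\in\overline{S_{ij}},\qquad\overline{S_{ij}}+S_{ij}=S_{ij}.
\end{equation}
Second, if $A$ obeys $S$ on $\R^n$, so does $A((x-x_0)/\delta)$ for $\delta>0$. The map $x\mapsto x_0+\delta x$ is a homothety between the two metrics, so it preserves geodesics and the signs of Hessians. It can move any compact set into $\Omega$. We may therefore construct the counterexamples on $\R^n$, as long as the obstruction lies in a compact set.

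\begin{proof}[Proof of Theorem \ref{main}, part (b)]
Let $J=\{1,\dots,m\}$ be blocking, with sets $I_k$ as in (B2), and write $x=(x',x'')\in\R^m\times\R^{n-m}$. Since $S_k(I_k)=\R$, for $k\in J$ and $s=\pm1$ we can choose
\begin{equation}\label{iota}
\iota(k,s)\in I_k\quad\text{with}\quad s\in S_{\iota(k,s),k}.
\end{equation}
In particular $\iota(k,s)\ne k$. We shall construct $A$ and a compact set on which a strictly convex function could not attain its maximum.

\medskip
\emph{Step 1: a closed hypersurface with a concave tangent direction at each point.} Put
\[
F_0(t)=\tfrac12\log(1+t^2),\qquad R=2^m,\qquad c=F_0(R)+mF_0(1).
\]
Then $F_0''\le1$ everywhere, $F_0''<0$ for $|t|>1$, and $mF_0(1)<F_0(R-1)$ because $m\ge2$. Take $\theta\in C^\infty(\R)$ with $\theta=0$ on $(-\infty,0]$, $0\le\theta'\le1$, and $\theta'=1$ on $[1,\infty)$. For $\Lambda\ge1$ define a function $w$, and an even function $F$ with $F(0)=0$, by
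\[
w(t)=\theta(\Lambda(t-R)+1)\quad(t\in\R),\qquad F'(t)=F_0'(t)\,e^{\theta(\Lambda(t-R))}\quad(t\ge0).
\]
Then $w=0$ on $(-\infty,R-1]$, $F=F_0$ on $[-R,R]$, and $F\ge F_0$. Also $F'e^{-w}\ge F_0'/e$ on $[0,\infty)$. We can therefore fix $\Lambda$ so large that
\begin{equation}\label{wall}
w'=\Lambda,\qquad F''\le\Lambda F',\qquad\Lambda F'e^{-w}>2\qquad\text{on }[R,e^c].
\end{equation}
Set
\[
\rho(x')=\sum_{k\in J}F(x_k),\qquad\Sigma=\{\rho=c\}\subset\R^m,\qquad
b^i(x')=\exp\sum_{(k,s):\,\iota(k,s)=i}w(sx_k)\quad(i\in N).
\]
The derivative $\rho_k:=F'(x_k)$ has the sign of $x_k$. So $\Sigma$ is a smooth compact hypersurface, and $|x_k|\le e^c$ on it. Let $H^0$ be the Hessian for the matrix $\diag(b^1,\dots,b^n)$, and let $u^0_{ij}=b^i_{x_j}/b^i$. By \eqref{iota},
\[
u^0_{ij}\in\overline{S_{ij}},\qquad u^0_{ii}=0,\qquad u^0_{ij}\rho_j\ge0\ \ (j\in J),\qquad u^0_{ij}=0\ \ (j\notin J).
\]
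For distinct $k,l\in J$ with $x_k\ne0$, the vector $v^{kl}=e_l-re_k$, where $r=\rho_l/\rho_k$, is tangent to $\Sigma$. Insert it in \eqref{hess}. The terms $u^0_{ij}\rho_iv_iv_j$ add up to $-u^0_{lk}\rho_kr^2-u^0_{kl}\rho_l$, and each remaining term of the second sum is nonpositive. Hence
\begin{equation}\label{pair}
H^0_\rho(v^{kl})\le F''(x_l)+r^2F''(x_k)-u^0_{lk}\rho_k\Big(r^2+\frac{b^k}{2b^l}\Big).
\end{equation}
At each $x'\in\Sigma$ this is negative for some pair $k,l$:
\begin{itemize}
\item Suppose that $|x_i|<R$ for all $i\in J$. Since $c>F_0(R)+(m-1)F_0(1)$, two coordinates $x_k$, $x_l$ have modulus greater than $1$. Both $F''(x_k)$ and $F''(x_l)$ are then negative.
\item Suppose that $sx_k\ge R$, and take $l=\iota(k,s)$. For $i\in J\setminus\{k\}$ we have $F(x_i)\le mF_0(1)$, so $|x_i|<R-1$. Thus $b^k=1$, $b^l=e^{w(|x_k|)}$, $u^0_{lk}\rho_k=\Lambda F'(|x_k|)$ and $F''(x_l)\le1$. By \eqref{wall}, the right side of \eqref{pair} is negative.
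\end{itemize}

\medskip
\emph{Step 2: averaging the directions.} For a quadratic form $H$ and a positive semidefinite $m\times m$ matrix $\sigma$, write $H[\sigma]=\sum_{i,j\in J}H_{ij}\sigma_{ij}$. We claim that there is $M\ge1$ with the following property. For each $x'\in\Sigma$ there are $\sigma\ge0$, $I\in\{J,I_1,\dots,I_m\}$ and $\tau\in[0,1]$ such that
\begin{gather}
\sigma\nabla\rho=0,\qquad H^0_\rho[\sigma]\le-1/M,\label{sig1}\\
M^{-1}(\mathbf 1_I(i)+\tau)\le\sigma_{ii}\le M(\mathbf 1_I(i)+\tau)\qquad(i\in J).\label{sig2}
\end{gather}
By compactness it suffices to prove this near a given point $\bar x\in\Sigma$.

Suppose that $\bar x$ has at least two nonzero coordinates. Let $\Pi(x')$ be the orthogonal projection of $\R^m$ onto $\nabla\rho(x')^\perp$. Its diagonal entries $1-\rho_i^2/|\nabla\rho|^2$ are positive at $\bar x$. Let $v$ be the vector found at $\bar x$ in Step 1, and put $\sigma=\Pi(v\otimes v+\eta\,\mathrm{Id})\Pi$ with a small $\eta>0$. The claim holds near $\bar x$ with $I=J$ and $\tau=0$.

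Otherwise $\bar x=ste_k$ with $s=\pm1$ and $t>R$. Near $\bar x$ put
\[
\sigma^0=\sum_{i\in I_k}\eta_i\,v^{ki}\otimes v^{ki},\qquad\tau=\sigma^0_{kk},\qquad
\sigma=\sigma^0+\tau\sum_{i\in J\setminus\{k\}}v^{ki}\otimes v^{ki}.
\]
Here $\eta_{\iota(k,s)}=1$, and the other constants $\eta_i>0$ are so small that $H^0_\rho[\sigma^0]<0$ at $\bar x$. The function $\tau$ is continuous and vanishes at $\bar x$, so \eqref{sig1} holds nearby. The entry $\sigma_{ii}$ equals $\eta_i+\tau$ for $i\in I_k$, equals $\tau|\nabla\rho|^2/\rho_k^2$ for $i=k$, and equals $\tau$ otherwise. This gives \eqref{sig2} with $I=I_k$.

\medskip
\emph{Step 3: the coefficients.} Let $K=\{\rho\le c\}\times[-1,1]^{n-m}$. Choose $M_1$ with $M_1^{-1}<b^i<M_1$ on $K$ for all $i$, and put $M_2=MM_1$. For $i\in J$, $j\notin J$ and $s=\pm1$ define
\[
\gamma_{ij}(s)=\begin{cases}
s\,mM_2^2&\text{if }s\in S_{ij},\\
0&\text{if }s\notin S_{ij}\text{ and }0\in S_{ij},\\
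-s&\text{otherwise.}
\end{cases}
\]
These values lie in the convex set $S_{ij}$, so they extend to a smooth function $\gamma_{ij}:\R\to S_{ij}$. For all other pairs $(i,j)$, let $\gamma_{ij}$ be a constant in $S_{ij}$. Set
\[
a^i(x)=b^i(x')\exp\Big(\eps\sum_{j=1}^n\int_0^{x_j}\gamma_{ij}(t)\,dt\Big),\qquad\eps>0.
\]
Then $u_{ij}=u^0_{ij}+\eps\gamma_{ij}(x_j)$, so $A=\diag(a^1,\dots,a^n)$ obeys $S$ on $\R^n$ by \eqref{cone}. As $\eps\to0$ we have $a^i\to b^i$ in $C^1(K)$. The matrices of Step 2 are uniformly bounded. So we can fix $\eps$ such that $M_1^{-1}<a^i<M_1$ on $K$ and
\begin{equation}\label{neg}
H_\rho[\sigma]\le0\quad\text{at every }x\in K\text{ with }x'\in\Sigma.
\end{equation}

We also claim that every $\sigma$ satisfying \eqref{sig2} has
\begin{equation}\label{drift}
s\sum_{i\in J}u_{ij}\frac{\sigma_{ii}}{a^i}\ge0\qquad\text{if }x\in K,\ j\notin J,\ x_j=s=\pm1.
\end{equation}
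Write $\sigma_{ii}/a^i=\beta_i(\mathbf 1_I(i)+\tau)$ with $\beta_i\in[M_2^{-1},M_2]$. The left side of \eqref{drift} is
\[
\eps\sum_{i\in I}\beta_i\,s\gamma_{ij}(s)+\eps\tau\sum_{i\in J}\beta_i\,s\gamma_{ij}(s).
\]
Each term of the first sum is at least $-M_2$. A term is negative only if $S_{ij}=-s(0,\infty)$. In that event, since $0\in S_j(I)$, some $i'\in I$ has $s\in S_{i'j}$, and its term is at least $mM_2$. Thus the first sum is nonnegative. The same argument applies to the second sum, by (B1).

\medskip
\emph{Step 4: the maximum.} Suppose that $d$ is $C^2$ near $K$ and $H_d$ is positive definite on $K$. Let $x$ be a maximum point of $d$ on $K$.

If $\rho(x')<c$, put $\omega=0$ and $\sigma=\mathrm{Id}$, which satisfies \eqref{sig2} with $I=J$ and $\tau=0$. If $x'\in\Sigma$, then $\nabla_{x'}d=\omega\nabla\rho$ with $\omega\ge0$, and we take $\sigma$ from Step 2. In both cases $h=d-\omega\rho$ satisfies $\nabla_{x'}h=0$ at $x$, and the second order condition for a maximum gives $\tr(\sigma D^2_{x'}h)\le0$. By \eqref{hess},
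\[
H_h[\sigma]=\tr(\sigma D^2_{x'}h)-\frac12\sum_{j\notin J}a^jd_{x_j}\sum_{i\in J}u_{ij}\frac{\sigma_{ii}}{a^i}.
\]
For $j\notin J$, either $d_{x_j}=0$, or $x_j=s=\pm1$ and $sd_{x_j}>0$. So \eqref{drift} gives $H_h[\sigma]\le0$. With \eqref{neg} we obtain $H_d[\sigma]=H_h[\sigma]+\omega H_\rho[\sigma]\le0$. This is impossible, because $\sigma\ge0$ and $\sigma\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ray}]
The rays of a diagonal matrix solve
\begin{equation}\label{ham}
\dot x_k=a^k\xi_k,\qquad\dot\xi_k=-\frac12\sum_ia^i_{x_k}\xi_i^2.
\end{equation}
Let $J$ be strongly blocking. Join distinct $i,k\in J$ by an edge if $S_{ik}\ne\{0\}$ or $S_{ki}\ne\{0\}$. Each component of this graph is strongly blocking, so we may assume that the graph is connected.

Fix constants $\gamma_{ij}\in S_{ij}$. For $i\notin J$ take $a^i=\exp\sum_j\gamma_{ij}x_j$. For $i\in J$ the table allows $a^i$ to be independent of all $x_j$ with $j\notin J$. With these choices the set $\{x_j=\xi_j=0\text{ for }j\notin J\}$ is invariant, and \eqref{ham} reduces there to the same system in the variables indexed by $J$. So we may assume that $J=N$. Choose $\iota(k,s)$ as in \eqref{iota}, with $I_k=N\setminus\{k\}$.

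\medskip
\emph{Step 1: a periodic ray for the table $(\overline{S_{ij}})$.} Take $W\in C^\infty(\R)$ with $W=0$ on $(-\infty,0]$, $W'>0$ on $(0,\infty)$ and $W(+\infty)=+\infty$. For $\ell_1,\dots,\ell_n>0$ put
\[
a_0^i=1+\sum_{(k,s):\,\iota(k,s)=i}W(sx_k-\ell_k),\qquad p_0=\frac12\sum_ia_0^i\xi_i^2.
\]
Then $\partial_{x_j}a_0^i\in\overline{S_{ij}}$. We say that $x_k$ is \emph{in its wall} if $|x_k|\ge\ell_k$. Outside all walls the rays are straight.

Suppose that a ray with all $\xi_l=\pm1$ enters the wall at $sx_k=\ell_k$, and that the other coordinates stay out of their walls. Then $\xi_l$ is constant for $l\ne k$, $a_0^k=1$, and $q=sx_k-\ell_k$ solves $\ddot q=-W'(q)/2$. So $x_k$ leaves the wall after a time $\delta$ with $\xi_k$ reversed, and $\xi_k^2=1-W(q)<1$ in between. We call this the \emph{reflection} $(k,s)$. During it each $x_l$, $l\ne k$, travels the distance $\delta$, except that $x_{\iota(k,s)}$ travels $\delta+h$, where $h=\int W(q)\,dt$. The numbers $\delta$ and $h$ depend only on $W$.

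We schedule the reflections in the order
\[
(1,+),\dots,(n,+),(1,-),\dots,(n,-),
\]
with starting times $t_k^\pm$. Among the reflections $(l,s)$ with $\iota(l,s)=k$, let $n_k^-$ be the number listed between $(k,+)$ and $(k,-)$, and let $n_k^+$ be the number of the others. For large $L$ put $P=2^{n+3}L$ and $t_k^+=2^kL$. Define $t_k^-$ and $\ell_k$ by
\begin{equation}\label{sched}
(t_k^--t_k^+)-\delta+hn_k^-=2\ell_k=P-(t_k^--t_k^+)-\delta+hn_k^+.
\end{equation}
As $L\to\infty$ we have $t_k^-=t_k^++P/2+O(1)$ and $\ell_k=P/4+O(1)$. So the intervals $[t_k^\pm,t_k^\pm+\delta]$ are disjoint, lie in $(0,P)$, and occur in the stated order. Equations \eqref{sched} say that $x_k$ travels exactly $2\ell_k$ between its consecutive reflections. The reflections and the straight pieces therefore join to a $P$-periodic ray. It starts outside all walls, with $\xi(0)=(1,\dots,1)$, and
\[
x_k(t)=P/4-\dist(t,t_k^++P\mathbb Z)+O(1).
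\]

Let $i\ne k$, and let $U_{iks}\subset(-\ell_k,\ell_k)$ be the open interval swept by $x_k$ during the reflection $(i,s)$. In each period $x_k$ crosses $U_{iks}$ exactly once more, in the opposite direction. It does so at times $(2^{k+1}-2^i)L+O(1)$ modulo $P/2$. For every $l\in N$ we have $0<|2^{k+1}-2^i-2^l|<2^{n+2}$. Hence we can fix $L$ so large that \emph{no coordinate is in its wall during any of these second crossings}.

\medskip
\emph{Step 2: a family of perturbations.} Let $\alpha=(i,k,s)$ run over the triples with $i\ne k$, $S_{ik}\ne\{0\}$ and $s=\pm1$. Choose smooth, monotone, nonconstant functions $f_\alpha$ such that $f_\alpha'$ has values in $\overline{S_{ik}}$ and compact support in $U_{iks}$. Let $\ell=(\ell_k)$ vary near its value from Step 1, and put
\[
a^i=a_0^i+\sum_{k,s}\kappa_{iks}f_{iks}(x_k)+\eps\sum_j\gamma_{ij}\arctan x_j,
\]
where $\kappa=(\kappa_\alpha)$ and $\eps$ are small. These functions are positive. By \eqref{cone}, they obey $S$ if $\eps>0$ and all $\kappa_\alpha\ge0$. Solve \eqref{ham} with the fixed initial data of Step 1, and define the smooth map
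\[
\Phi(\ell,\kappa,\eps)=\big(x(P)-x(0);\ \xi_1(P)^2-1,\dots,\xi_{n-1}(P)^2-1\big)\in\R^n\times\R^{n-1}.
\]
It vanishes at the unperturbed parameters. At any nearby zero, conservation of the Hamiltonian gives $\xi_n(P)^2=1$ as well. Then $\xi(P)=\xi(0)$ by continuity, and the ray is periodic. It remains to find such a zero with $\eps>0$ and all $\kappa_\alpha>0$.

\medskip
\emph{Step 3: the differential of $\Phi$ at the unperturbed parameters.} A small increase $\eta$ of $\ell_k$ preserves the order of the reflections and lengthens the round trip of $x_k$ by $4\eta$. Hence
\begin{equation}\label{dl}
\partial_{\ell_k}\Phi=(-4e_k;0).
\end{equation}
For $\kappa_\alpha$ we use the classical Poincar\'e--Melnikov computation of the change of first integrals. Put
\[
E_l=\xi_l^2+\sum_{s=\pm1}W(sx_l-\ell_l)\,\xi_{\iota(l,s)}^2,\qquad\text{so that}\quad\sum_lE_l=2p_0.
\]
Where only $x_k$ can be in its wall, $E_l=\xi_l^2$ is conserved by the flow of $p_0$ for $l\ne k$, and hence so is $E_k$. Thus all $E_l$ are first integrals of $p_0$ near the periodic ray. They equal $\xi_l^2$ near its initial point.

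For $\alpha=(i,k,s)$ let $p_\alpha=\frac12f_\alpha(x_k)\xi_i^2$. Integrating along the unperturbed ray, we get
\[
\partial_{\kappa_\alpha}\big(\xi_l(P)^2\big)=\int_0^P\{p_\alpha,E_l\}\,dt,\qquad
\{p_\alpha,\cdot\}=f_\alpha(x_k)\xi_i\,\partial_{x_i}-\tfrac12f_\alpha'(x_k)\xi_i^2\,\partial_{\xi_k}.
\]
For $l\ne i,k$ the integrand vanishes, because $x_l$ is out of its wall whenever $f'_\alpha(x_k)\ne0$. The sum of the integrals over all $l$ is $-2\int_0^P\frac{d}{dt}p_\alpha\,dt=0$. The vector of these $n$ derivatives is therefore $c_\alpha(e_k-e_i)$, where
\[
c_\alpha=-\int_0^Pf_\alpha'(x_k)\frac{\xi_i^2}{a_0^k}\,\dot x_k\,dt
=\xi_k\int_{U_{iks}}f_\alpha'(x_k)\Big(1-\frac{\xi_i^2}{a_0^k}\Big)\,dx_k .
\]
In the last expression, $\xi_k=\pm1$ and $\xi_i^2/a_0^k<1$ are evaluated during the reflection $(i,s)$. We have used that $\xi_i^2=a_0^k=1$ during the second crossing.

For each pair $(i,k)$, choose the two functions $f_{ik\pm}$ with the same sense of monotonicity. Exactly one reflection of $x_k$ occurs between $(i,+)$ and $(i,-)$, so $\xi_k$ has opposite signs during these two reflections. Thus $c_{ik+}c_{ik-}<0$.

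Since the graph is connected, the vectors $e_k-e_i$ span the hyperplane of vectors with coordinate sum zero. Together with \eqref{dl}, this shows that $D_{(\ell,\kappa)}\Phi$ is onto. Its kernel contains a vector with components $\kappa_\alpha=1/|c_\alpha|$, because the contributions of $(i,k,\pm)$ to the last $n-1$ entries cancel. Adding a large multiple of that vector to a preimage of $-\partial_\eps\Phi$, we find an element of $\ker D\Phi$ whose $\eps$-component and $\kappa$-components are all positive. By the implicit function theorem, it is tangent to a curve in $\Phi^{-1}(0)$. This curve contains the required zeros.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
(a) Let $Y_k=\{(x,v)\in\Ob\times\mathbb S^{n-1}:v_1=\dots=v_k=0\}$, so that $Y_n=\emptyset$. For one of the functions $\phi=\pm x_k$, the hypothesis gives
\[
H_\phi=\mp\sum_{i,l\ge k}\Gamma^k_{il}v_iv_l\ge-C|v_k|\quad\text{on }Y_{k-1}.
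\]
For $k=n$ this holds without any hypothesis. Apply Lemma \ref{lift} with $Z=Y_{k-1}$ and $Z'\subset Y_k$, successively for $k=n,\dots,1$.

(b) For necessity take $f_c=d$. For sufficiency let $Z=\Ob\times\mathbb S^{n-1}$. Splitting $v$ into its components parallel and orthogonal to $\nabla\phi$ shows that $H_\phi\ge-C|\nabla\phi\cdot v|$ on $Z$. Let $Z'$ be as in Lemma \ref{lift}. By compactness, $H_{f_c}>0$ at all points of $Z'$ where $\phi$ lies in a small open interval around $c$.

Cover $\phi(\Ob)$ by finitely many such intervals, with centers $c_r$, and take a subordinate smooth partition of unity $\chi_r$. Put $f=\sum_r\chi_r(\phi)f_{c_r}$. On $Z'$ both $\nabla\phi\cdot v$ and $H_\phi$ vanish, so $H_f=\sum_r\chi_r(\phi)H_{f_{c_r}}>0$ there. Now apply Lemma \ref{lift}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
For the table expressing \eqref{tri}, every nonempty $J$ violates (B2) at $k=\min J$. So Theorem \ref{main}(a) applies.
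\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
By Remark \ref{rm1} and Theorems \ref{main}(a) and \ref{ray}, it suffices to produce a strongly blocking set from a blocking set $J$. By (B2), $S_k(J\setminus\{k\})=S_k(N\setminus\{k\})=\R$ for $k\in J$.

In the closed case every off-diagonal entry contains $0$, so $J$ is strongly blocking. In the open case, (B1) forces $S_j(J)=\R$ for $j\notin J$, so $N$ is strongly blocking. If $n\le4$, then $|J|\in\{2,n-1,n\}$, and the case $|J|=n$ is immediate. If $|J|=2$, the sets $I_k$ are the two singletons in $J$, so $J$ is strongly blocking. If $J=N\setminus\{j\}$, then (B1) implies that either all $S_{ij}$, $i\in J$, contain $0$, or $S_j(J)=\R$. Accordingly $J$ or $N$ is strongly blocking.

It follows that in the closed case (ii) holds exactly when each nonempty $J$ contains some $k$ with $S_k(J\setminus\{k\})\ne\R$. Removing such indices one at a time from $N$ gives a numbering as in \eqref{tri}, and the converse was just proved for Corollary \ref{cor1}. In the open case (ii) holds exactly when $S_j(N\setminus\{j\})\ne\R$ for some $j$, which is Liu's hypothesis.
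\end{proof}

\section{Examples and Comments}

The closest earlier result is \cite[Theorem 1.1]{Liu}, from which we take the idea of reading Condition \ref{con} off the signs of the $a^i_{x_j}$. Its hypothesis makes the hyperplanes $x_j=\mathrm{const}$ strictly convex, and its weight is a sum of exponentials. Passing from strictly convex level sets to a strictly convex function is standard; see for instance \cite[Lemma 2.4]{PSUZ}. In Theorems \ref{main}(a) and \ref{general} the level sets may be totally geodesic, and the degenerate directions are removed in stages by nested exponentials. The intermediate functions are convex only in a prescribed set of directions. Such notions of convexity are studied in general in \cite{HL}.

Other known criteria are geometric and concern smooth metrics. Yao \cite{Yao} uses the sectional curvature. On a compact manifold with strictly convex boundary, a strictly convex function exists if the curvature is nonnegative, or if the manifold is simply connected and has no focal points \cite[Lemma 2.1]{PSUZ}. On an oriented surface with strictly convex boundary, one exists exactly when there is no closed geodesic \cite{BGL}. The functions so obtained may have a critical point. Our results need only $C^1$ coefficients and no convexity of $\partial\Omega$.

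On the negative side, Amar \cite{Am} and Lam \cite{La} recently constructed simple metrics without strictly convex functions. They also report independent examples by Jia and by Petrunin and Korshunov. The principle that a closed hypersurface with a concave direction at each point is an obstruction appears in \cite[Proposition 2.1]{Am}, and Step 4 in the proof of Theorem \ref{main}(b) is a variant of it. The work in that proof lies in realizing the obstruction within an arbitrary table that has a blocking set. We know of no earlier classification of sign conditions.

The first two examples are not covered by Liu's theorem.

\begin{example}
Let $a^i=a^i(x_i,\dots,x_n)$ be arbitrary positive $C^1$ functions. Then $a^i_{x_j}=0$ for $i>j$, so Corollary \ref{cor1} gives Condition \ref{con}. The coefficients may oscillate as much as one likes in the variables on which they depend.

In the plane, take any positive $a^1\in C^1(\Ob)$ and $a^2=e^{x_1^3+x_2^3}$. Then $a^2_{x_1}\ge0$, and Corollary \ref{cor1} applies on every domain. The case $a^1=a^2$ is discussed in \cite{Liu,Yao}. In that case the strict hypothesis of \cite{Liu} fails as soon as $\Ob$ meets both coordinate axes.
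\end{example}

\begin{example}
Let $n=4$, and assume only that
\[
a^1_{x_4}\ge0,\qquad a^2_{x_4}\ge0,\qquad a^3_{x_4}>0,\qquad a^2_{x_3}>0\qquad\text{on }\Ob.
\]
A set containing $4$ violates (B2). A set containing $3$ but not $4$ violates (B1). The only candidate left is $J=\{1,2\}$, which would need $I_1=\{2\}$, whereas $0\notin S_3(\{2\})$. So Condition \ref{con} holds, with no restriction on $a^1_{x_3}$ or on the dependence on $x_1$ and $x_2$. An instance is
\[
A=\diag\big(e^{x_1^2+x_2^2-x_3},\ e^{x_1^2+x_2^2+x_3},\ e^{x_4},\ 1\big)
\]
on any ball centered at the origin. It satisfies neither Liu's hypothesis nor \eqref{tri}. Its sectional curvature takes both signs: at the origin it is $9/4$ on the $(x_1,x_2)$-plane and $-1/4$ on the $(x_3,x_4)$-plane.
\end{example}

The last example shows that ``strongly'' cannot be omitted from Theorem \ref{ray}.

\begin{example}
Let $n=7$ and
\[
S_{12}=S_{21}=S_{34}=S_{35}=\R,\qquad S_{13}=S_{36}=S_{67}=(0,\infty),\qquad S_{23}=S_{46}=S_{56}=(-\infty,0),
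\]
with all other entries $\{0\}$. The set $J=\{1,\dots,5\}$ is blocking, with
\[
I_1=\{2\},\quad I_2=\{1\},\quad I_3=\{1,2\},\quad I_4=\{3,5\},\quad I_5=\{3,4\}.
\]
Suppose that a smooth $A$ obeying $S$ has a periodic ray in $\Ob$. Each $\xi_k$ vanishes where $x_k$ is maximal. By \eqref{ham}, $\dot\xi_7=-\frac12a^6_{x_7}\xi_6^2\le0$, so $\xi_6\equiv\xi_7\equiv0$. Then $\dot\xi_6=0$ shows that $\xi_3^2$ and $\xi_4^2+\xi_5^2$ are bounded by constant multiples of each other. Hence $|\dot\xi_4|+|\dot\xi_5|\le C(\xi_4^2+\xi_5^2)$. Starting from a zero of $\xi_3$, Gronwall's inequality gives $\xi_3\equiv\xi_4\equiv\xi_5\equiv0$. Finally $\dot\xi_3=0$ forces $\xi_2$ to vanish wherever $\xi_1$ does. At such a time $\xi=0$, a contradiction.
\end{example}

\begin{remark}\label{alg}
The proof of Theorem \ref{main}(a) gives a test for blocking sets. Start from $J=N$. If (B1) fails, delete the index $k$ of Case 1. Otherwise compute the set $I^{\bar r}$ of Case 2 for each $k\in J$, and delete some $k$ with $S_k(I^{\bar r})\ne\R$. If $J\neq\emptyset$ and no deletion is possible, then $J$ is blocking. If $J$ becomes empty, the proof produces a weight for every $A$ obeying $S$, so by Theorem \ref{main}(b) there is no blocking set. The number of operations is polynomial in $n$.
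\end{remark}

\begin{remark}
The necessity statements in Theorem \ref{main} and Corollary \ref{cor2} concern tables. A particular matrix may obey a table with a blocking set and still satisfy Condition \ref{con}. For tables that have a blocking set but no strongly blocking set, which requires $n\ge5$, we do not determine which ones guarantee \eqref{obs}.
\end{remark}

\end{document}
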